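\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sign}{sign}

\title{Sign stability of reweighted $\ell_1$ methods by continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Wang, Zeng and Wang that iteratively reweighted $\ell_1$ methods for $\ell_p$ regularization reach the support and sign of their limit points in finitely many iterations, and that these limit points are stationary. Dividing the optimality condition of the subproblem by the weights shows that the sign of an iterate equals a fixed continuous function of that iterate, up to an error tending to zero. Since signs are integers and the steps tend to zero, the sign is eventually constant. In the limit, the same relation is the first-order condition. The assumptions and the explicit lower bounds are those of the original theorem.
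\end{abstract}

\section{Introduction}

Nonconvex penalties are a standard way to obtain sparse solutions in statistics and signal recovery. This paper concerns the problem
\begin{equation}\label{P}\tag{P}
\min_{x\in\R^n}\ F(x):=f(x)+\lambda\sum_{i=1}^n|x_i|^p,
\end{equation}
with a smooth loss $f$, an exponent $p\in(0,1)$ and $\lambda>0$. A point $x$ is \emph{stationary}, or first-order optimal, if
\begin{equation}\label{eq.foc}
\nabla_i f(x)+\lambda p|x_i|^{p-1}\sign(x_i)=0\quad\text{whenever } x_i\ne0 .
\end{equation}

Iteratively reweighted $\ell_1$ (IRL1) methods \cite{CWB,CZ,Lu} approach \eqref{P} through a sequence of convex problems. Wang, Zeng and Wang \cite[Theorems 2.4--2.6]{WZW} analyzed a general family of such methods. Their main result is that the support and sign of the iterates eventually agree with those of every limit point, that the nonzero components obey an explicit lower bound, and that every limit point is stationary. Results of this kind underlie later work on convergence rates \cite{WZWrate}, Newton acceleration \cite{WYZ} and saddle points \cite{BHWY}.

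The proof in \cite{WZW} is elementary but has several stages. After a descent estimate, an induction shows that a weight above a certain threshold keeps its component at zero forever. A contradiction argument with two subsequences then fixes the support. This gives a lower bound, from which a second contradiction argument fixes the sign. A separate limit computation proves stationarity. The same stages reappear in \cite[Theorems 5 and 6]{WZWextra}.

Shorter arguments exist for other algorithms. Liu, Zhao and Wu \cite{LZW} constrain the support to shrink, so that it stabilizes by construction. Zeng, Lin and Xu \cite{ZLX} use the exact proximal map of the penalty, whose range has a gap around zero that vanishing steps cannot cross; see \cite{BLY} for a recent result on proximal gradient methods. The IRL1 subproblem has neither a support constraint nor such a gap.

Our proof rests on the continuous map $h:\R^n\to\R^n$ given by
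\[
h_i(x):=-\frac{1}{\lambda p}\,|x_i|^{1-p}\,\nabla_i f(x).
\]
Since $h_i(x)=0$ when $x_i=0$, condition \eqref{eq.foc} is equivalent to
\begin{equation}\label{eq.sh}
\boxed{\ \sign(x)=h(x).\ }
\end{equation}
The left side is integer valued and the right side is continuous. A bounded sequence with vanishing steps that satisfies \eqref{eq.sh} asymptotically must therefore have an eventually constant sign.

Rescaling \eqref{eq.foc} is an established idea. Chen, Xu and Ye \cite{CXY} and Lu \cite{Lu} write it as $x_i\nabla_if(x)+\lambda p|x_i|^p=0$. That residual, however, is small whenever $x_i$ is small, so it does not control signs. Their first-order lower bounds for stationary points come from what is, in our notation, $|h_i(x)|=1$ on the support. Playing a discrete quantity against vanishing steps is the principle of \cite{ZLX}. What we have not seen elsewhere is the use of \eqref{eq.sh} along the iterates.

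\subsection{Key contributions}
\begin{itemize}
\item One limit, $\sign(x^k)-h(x^k)\to0$, gives the stable support, the stable sign, their agreement with the limit points, and stationarity. It replaces both contradiction arguments and the separate stationarity computation of \cite{WZW}. It needs no threshold, induction or prior lower bound.
\item The descent estimate takes two displayed inequalities and does not involve values of the local model. The threshold observation of \cite{WZW} is kept only for the assertions that contain explicit constants.
\item The same proof covers the ``smart'' update of the smoothing parameter, for which \cite{WZW} runs the threshold argument a second time.
\end{itemize}
No result from the cited papers is used in the proofs.

\subsection{Notation}
We write $\Ical(x)=\{i\mid x_i\ne0\}$ and $\Acal(x)=\{i\mid x_i=0\}$. Signs and inequalities of vectors are componentwise, with $\sign(0)=0$. The Euclidean norm is $\|\cdot\|$, and $e_i$ is the $i$th coordinate vector. The subdifferential $\partial|t|$ is $\{\sign(t)\}$ for $t\neq0$ and $[-1,1]$ for $t=0$.

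\section{Iteratively reweighted $\ell_1$ methods}

In this section we recall the setting of \cite{WZW} and prove the results. For a vector $\epsilon>0$, the smoothed objective is
\[
F(x,\epsilon):=f(x)+\lambda\sum_{i=1}^n(|x_i|+\epsilon_i)^p .
\]
Algorithm~\ref{alg} replaces $f$ by a model $Q_k$, for instance of proximal or (quasi-)Newton type, and linearizes the $p$th powers.

\begin{algorithm}[ht]
\caption{The IRL1 framework of \cite{WZW}}\label{alg}
\begin{algorithmic}[1]
\STATE Choose $x^0\in\R^n$, $\epsilon^0>0$ and $\mu\in(0,1)$.
\FOR{$k=0,1,2,\dots$}
\STATE $w_i^k\gets p(|x_i^k|+\epsilon_i^k)^{p-1}$ for $i=1,\dots,n$.
\STATE $x^{k+1}\gets\arg\min_x\big\{Q_k(x)+\lambda\sum_{i}w_i^k|x_i|\big\}$.
\STATE Choose $0<\epsilon^{k+1}\le\mu\epsilon^k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The two assumptions of \cite{WZW} are in force throughout.

\begin{assumption}\label{ass.f}
The gradient of $f$ is $L_f$-Lipschitz.
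\end{assumption}

\begin{assumption}\label{ass.Q}
\leavevmode
\begin{enumerate}
\item[(i)] The set $\{x\mid F(x)\le F(x^0,\epsilon^0)\}$ is bounded.
\item[(ii)] There are constants $M>L_f/2$ and $L>0$ such that every $Q_k$ is $M$-strongly convex, has an $L$-Lipschitz gradient, and satisfies $\nabla Q_k(x^k)=\nabla f(x^k)$.
\end{enumerate}
\end{assumption}

Put $d^k:=x^{k+1}-x^k$ and $g^{k+1}:=\nabla Q_k(x^{k+1})$. The optimality condition of the subproblem, divided by the weights, reads
\begin{equation}\label{eq.xi}
\xi_i^{k+1}:=-\frac{g_i^{k+1}}{\lambda w_i^k}
=-\frac{1}{\lambda p}\,(|x_i^k|+\epsilon_i^k)^{1-p}\,g_i^{k+1}
\ \in\ \partial|x_i^{k+1}| .
\end{equation}

\subsection{Monotonicity of $F(x,\epsilon)$}

We begin with the usual descent estimate; compare \cite{Lu} and \cite[Proposition 2.3]{WZW}.

\begin{proposition}\label{prop}
For every $k$,
\[
F(x^k,\epsilon^k)-F(x^{k+1},\epsilon^{k+1})\ge\big(M-\tfrac{L_f}{2}\big)\|d^k\|^2 .
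\]
Moreover, $\{x^k\}$ and $\{g^k\}$ are bounded, $d^k\to0$, and $g^k-\nabla f(x^k)\to0$.
\end{proposition}

\begin{proof}
By $\epsilon^{k+1}\le\epsilon^k$ and the concavity of $t^p$, and then by \eqref{eq.xi},
\[
(|x_i^{k+1}|+\epsilon_i^{k+1})^p-(|x_i^k|+\epsilon_i^k)^p
\le w_i^k\big(|x_i^{k+1}|-|x_i^k|\big)
\le w_i^k\xi_i^{k+1}d_i^k=-g_i^{k+1}d_i^k/\lambda .
\]
Multiply by $\lambda$, sum over $i$, and add $f(x^{k+1})-f(x^k)\le\nabla f(x^k)^Td^k+\frac{L_f}{2}\|d^k\|^2$. With Assumption~\ref{ass.Q}(ii), this gives
\begin{align*}
F(x^{k+1},\epsilon^{k+1})-F(x^k,\epsilon^k)
&\le-\big(\nabla Q_k(x^{k+1})-\nabla Q_k(x^k)\big)^Td^k+\tfrac{L_f}{2}\|d^k\|^2\\
&\le-\big(M-\tfrac{L_f}{2}\big)\|d^k\|^2 .
\end{align*}
Thus $F(x^k)\le F(x^k,\epsilon^k)\le F(x^0,\epsilon^0)$, so $\{x^k\}$ is bounded. Hence $F(x^k,\epsilon^k)$ is bounded below and $d^k\to0$. Finally, $\|g^{k+1}-\nabla f(x^{k+1})\|\le(L+L_f)\|d^k\|\to0$, which also shows that $\{g^k\}$ is bounded.
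\end{proof}

\subsection{Locally stable sign}

The next theorem is the core of the paper. It contains \cite[Theorem 2.5]{WZW}, and its proof consists in comparing \eqref{eq.xi} with the definition of $h$.

\begin{theorem}[Locally stable sign]\label{thm.sign}
There are $s\in\{-1,0,1\}^n$ and $\bar k$ such that $\sign(x^k)=s$ for all $k>\bar k$. Every limit point $x^*$ of $\{x^k\}$ satisfies $\sign(x^*)=s=h(x^*)$.
\end{theorem}

\begin{proof}
Fix $i$ and let $k\ge1$. If $x_i^k=0$, then $\sign(x_i^k)=0=h_i(x^k)$. Otherwise $\sign(x_i^k)=\xi_i^k$, and \eqref{eq.xi} gives
\[
\lambda p\big(\sign(x_i^k)-h_i(x^k)\big)
=|x_i^k|^{1-p}\,\nabla_if(x^k)-(|x_i^{k-1}|+\epsilon_i^{k-1})^{1-p}\,g_i^k .
\]
The function $(a,b)\mapsto a^{1-p}b$ is uniformly continuous on bounded subsets of $[0,\infty)\times\R$. By Proposition~\ref{prop} and $\epsilon_i^k\to0$, the right side therefore tends to zero. Thus
\begin{equation}\label{eq.key}
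\sign(x^k)-h(x^k)\to0 .
\end{equation}
Since $h$ is uniformly continuous on bounded sets and $d^k\to0$,
\[
\sign(x^{k+1})-\sign(x^k)=h(x^{k+1})-h(x^k)+o(1)\to0 .
\]
The left side is an integer vector, so $\sign(x^k)$ is eventually equal to a constant $s$.

Let $x^*$ be a limit point. Passing to the limit in \eqref{eq.key} and in $x_i^k=s_i|x_i^k|$ gives $h(x^*)=s$ and $x_i^*=s_i|x_i^*|$. The first relation shows that $s_i=0$ when $x_i^*=0$, and the second that $s_i=\sign(x_i^*)$ when $x_i^*\ne0$.
\end{proof}

We now read off \cite[Theorem 2.4]{WZW}, including its constants. Let $C>0$ be any number with $\|g^k\|_\infty\le C$ for all $k\ge1$, and set
\[
\delta:=\Big(\frac{C}{p\lambda}\Big)^{\frac1{p-1}},\qquad
\Ical^*:=\Ical(s),\qquad \Acal^*:=\Acal(s).
\]
The argument for part (i) is the one in \cite{WZW}.

\begin{theorem}[Locally stable support]\label{thm.support}
\leavevmode
\begin{enumerate}
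\item[(i)] If $w_i^{\tilde k}>C/\lambda$, then $x_i^k=0$ for all $k>\tilde k$. Hence, if $x_i^k\ne0$ for infinitely many $k$, then $w_i^k\le C/\lambda$ for all $k$.
\item[(ii)] $\Ical(x^k)=\Ical^*$ and $\Acal(x^k)=\Acal^*$ for all $k>\bar k$.
\item[(iii)] For $i\in\Ical^*$ and all $k$, we have $|x_i^k|\ge\delta-\epsilon_i^k$. The right side exceeds $\delta/2$ for large $k$.
\item[(iv)] Every limit point $x^*$ has $\Ical(x^*)=\Ical^*$, $\Acal(x^*)=\Acal^*$, and $|x_i^*|\ge\delta$ for $i\in\Ical^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
The equalities of index sets are part of Theorem~\ref{thm.sign}. If $w_i^k>C/\lambda$, then $|\xi_i^{k+1}|<1$ by \eqref{eq.xi}, so $x_i^{k+1}=0$ and $w_i^{k+1}=p(\epsilon_i^{k+1})^{p-1}\ge w_i^k$. Induction gives (i). For $i\in\Ical^*$ we thus have $w_i^k\le C/\lambda$, that is, $|x_i^k|+\epsilon_i^k\ge\delta$. Since $\epsilon_i^k\to0$, the bounds in (iii) and (iv) follow.
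\end{proof}

\begin{remark}
In \cite{WZW}, part (iii) is printed as $|x_i^k|>\delta-\epsilon_i^k>0$. This strict form holds for large $k$ whenever $C>\sup_k\|g^k\|_\infty$: apply (iii) with a slightly smaller $C$. It can fail when $C$ equals the supremum. Take $n=1$, $\lambda p=1$, $f(x)=\frac12(x-2)^2$, $Q_k(x)=f'(x^k)(x-x^k)+(x-x^k)^2$, $x^0=0$ and $\epsilon^k=2^{-k}$. Then $x^k=1-2^{-k}$ and $g^{k+1}=-1$, so $C=\delta=1$ gives $|x^k|=\delta-\epsilon^k$ for all $k$. The later statement \cite[Theorem 5]{WZWextra} also uses $\ge$.
\end{remark}

\subsection{Global convergence}

Stationarity needs no further limit argument, and we obtain \cite[Theorem 2.6]{WZW}.

\begin{theorem}\label{thm.global}
The sequence $\{x^k\}$ has a limit point, and each limit point $x^*$ is stationary for \eqref{P}. If $\Acal(x^*)\ne\emptyset$, then $x^*$ is not a local maximizer of $F$.
\end{theorem}

\begin{proof}
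The sequence is bounded, and its limit points satisfy \eqref{eq.sh} by Theorem~\ref{thm.sign}. If $x_i^*=0$, then $F(x^*+te_i)-F(x^*)=\lambda|t|^p+O(|t|)>0$ for small $t\ne0$.
\end{proof}

\subsection{Smart $\epsilon$ updates}

Wang, Zeng and Wang also consider a rule that reduces the smoothing parameter only on the current support:
\begin{equation}\label{SR}\tag{SR}
\epsilon_i^{k+1}=\epsilon_i^k\ \text{ if } x_i^{k+1}=0,
\qquad
0<\epsilon_i^{k+1}\le\mu\epsilon_i^k\ \text{ if } x_i^{k+1}\ne0 .
\end{equation}
The proofs above cover this rule as well; compare \cite[Theorem 2.8]{WZW}.

\begin{theorem}
Proposition~\ref{prop} and Theorems~\ref{thm.sign}, \ref{thm.support} and \ref{thm.global} hold when $\epsilon$ is updated by \eqref{SR}. In that case $\epsilon_i^k\to0$ for $i\in\Ical^*$. For $i\in\Acal^*$, both $\epsilon_i^k$ and $w_i^k$ are eventually constant, and the final weight is at least $\limsup_k|\nabla_if(x^k)|/\lambda$.
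\end{theorem}

\begin{proof}
The proofs use two properties of the update. The first is $0<\epsilon^{k+1}\le\epsilon^k$. The second is that $\epsilon_i^k\to0$ for each $i$ such that $x_i^k\ne0$ infinitely often; for any other $i$, the $i$th component of $\sign(x^k)-h(x^k)$ is eventually zero. Rule \eqref{SR} has both properties.

For $i\in\Acal^*$, eventually $x_i^k=0$, so $\epsilon_i^k$ and $w_i^k$ stop changing. The last claim follows from $\lambda w_i^k\ge|g_i^{k+1}|$, which holds by \eqref{eq.xi}, and from $g^k-\nabla f(x^k)\to0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BHWY}
L.~Bai, Y.~Hu, H.~Wang, and X.~Yang,
\emph{Avoiding strict saddle points of nonconvex regularized problems},
arXiv:2401.09274, 2024.

\bibitem{BLY}
J.~M.~M. Brito, F.~Lara, and Y.~Yuan,
\emph{A proximal gradient method for nonconvex nonsmooth optimization with applications},
arXiv:2610.32750, 2026.

\bibitem{CWB}
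E.~J. Cand\`es, M.~B. Wakin, and S.~P. Boyd,
\emph{Enhancing sparsity by reweighted $\ell_1$ minimization},
J. Fourier Anal. Appl., 14 (2008), pp.~877--905.

\bibitem{CXY}
X.~Chen, F.~Xu, and Y.~Ye,
\emph{Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization},
SIAM J. Sci. Comput., 32 (2010), pp.~2832--2852.

\bibitem{CZ}
X.~Chen and W.~Zhou,
\emph{Convergence of the reweighted $\ell_1$ minimization algorithm for $\ell_2$-$\ell_p$ minimization},
Comput. Optim. Appl., 59 (2014), pp.~47--61.

\bibitem{LZW}
Z.~Liu, Y.~Zhao, and C.~Wu,
\emph{An iterative support shrinking algorithm for $\ell_p$-$\ell_q$ minimization},
arXiv:1801.09867, 2018.

\bibitem{Lu}
Z.~Lu,
\emph{Iterative reweighted minimization methods for $l_p$ regularized unconstrained nonlinear programming},
Math. Program., 147 (2014), pp.~277--307.

\bibitem{WYZ}
H.~Wang, X.~Yang, and Y.~Zhu,
\emph{Alternating iteratively reweighted $\ell_1$ and subspace Newton algorithms for nonconvex sparse optimization},
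arXiv:2407.17216, 2024.

\bibitem{WZW}
H.~Wang, H.~Zeng, and J.~Wang,
\emph{Relating $\ell_p$ regularization and reweighted $\ell_1$ regularization},
arXiv:1912.00723, 2019.

\bibitem{WZWrate}
H.~Wang, H.~Zeng, and J.~Wang,
\emph{Convergence rate analysis of proximal iteratively reweighted $\ell_1$ methods for $\ell_p$ regularization problems},
arXiv:2007.05747, 2020.

\bibitem{WZWextra}
H.~Wang, H.~Zeng, and J.~Wang,
\emph{An extrapolated iteratively reweighted $\ell_1$ method with complexity analysis},
arXiv:2101.03763, 2021.

\bibitem{ZLX}
J.~Zeng, S.~Lin, and Z.~Xu,
\emph{Sparse regularization: convergence of iterative jumping thresholding algorithm},
arXiv:1402.5744, 2014.

\end{thebibliography}

\end{document}
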